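# How Flat Is a Chebyshev Polynomial on a Convex Polygon?

Claude

*Autonomous unpublished manuscript*

Let $T_n$ be the Chebyshev polynomial of a convex polygon with largest interior angle $\theta$. We show that $|T_n|/\|T_n\|_\infty$ is $1-O(n^{-2\pi/\theta})$ on the sides away from the vertices, and $O(n^{-2\pi/\theta})$ on compact subsets of the interior. Both orders are exact if $\theta$ exceeds a certain absolute constant $\theta_*<\pi$. For $\theta>2\pi/3$ we obtain lower bounds by a power of $n$.

Sei $T_n$ das Tschebyscheff-Polynom eines konvexen Polygons mit größtem Innenwinkel $\theta$. Dann ist $|T_n|/\|T_n\|_\infty=1-O(n^{-2\pi/\theta})$ auf den Seiten fern der Ecken und $O(n^{-2\pi/\theta})$ auf kompakten Teilmengen des Inneren. Beide Ordnungen sind exakt, falls $\theta$ eine gewisse absolute Konstante $\theta_*<\pi$ übersteigt. Für $\theta>2\pi/3$ gelten untere Schranken durch eine Potenz von $n$.

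## 1. Introduction

Opfer [10, Sect. 6] computed complex Chebyshev polynomials by a descent method which works with the set of nearly extreme points. On ellipses this set filled almost the whole boundary, since $|T_n|$ was nearly constant there. In his other examples, which include a square and a rectangle, the maxima were usually well marked. We ask whether corners really have this effect. How deep are the valleys of $|T_n|$ between its extreme points on a polygon?

For analytic curves the asymptotics of $T_n$ go back to Faber [3]. Trefethen [12] studied nearly circular error curves on a disk, and Kroó and Saff [6] studied the density of extreme points. For curves with corners, Miña-Díaz, Rubin, and Wennman [9] proved that $\|T_n\|_\infty$ is asymptotic to the $n$th power of the capacity, and Hübner and Rubin [5] computed examples of high degree. Buchecker, Eichinger, Rubin, and Wennman [2] obtained the asymptotics on an analytic arc. We know of no earlier pointwise estimate of the valleys on a polygon, nor of a rate of decrease of $T_n$ inside it.

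Let $B$ be a closed convex polygon with vertices $z_j$ and interior angles $\theta_j\in(0,\pi)$. Let $T_n$ be the monic polynomial of degree $n$ with least norm on $B$. We put

$$T=\frac{T_n}{\|T_n\|_\infty},\quad \theta=\max\theta_j,\quad p=\frac{2\pi}{\theta},\quad \alpha_j=\frac{\pi}{2\pi-\theta_j},\quad \rho(z)=\prod_j|z-z_j|^{\alpha_j},\quad N=n\rho .$$

Theorem 5 states that

$$1-|T|^2\lesssim N^{-p}\ \text{ on }\partial B,\qquad |T|\lesssim n^{-p}\ \text{ on compact subsets of the interior.}\tag{1.1}$$

Theorem 8 states that the order $n^{-p}$ is exact in both places if $\theta>\theta_*$, and gives some power of $n$ as a lower bound if $\theta>2\pi/3$. We do not compute $\theta_*$, and we prove no lower bound for the square.

Faber polynomials are the usual substitute for $T_n$. Their exact order of decrease in the interior is $n^{-(2-\theta/\pi)}$ (Gaier [4], Miña-Díaz [8]). The exponent $p$ is more than twice as large; for the square it is $4$ instead of $3/2$.

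We use no trial polynomials. Instead we derive a quadratic equation from Kolmogorov's criterion. The cancellation of poles behind it is in the spirit of the discrete loop equations of [1].

We write $\lesssim$ and $\asymp$ for inequalities up to constants independent of $n$ and of the variable point. The letters $c$ and $N_0$ denote a small and a large constant, which may change from line to line, and $n$ is large. Estimates refer to a fixed bounded set unless stated otherwise.

Let $r$ be the distance to the nearest vertex and $d$ the distance to $\partial B$. Let $\Phi$ be the exterior conformal map, $g=\log|\Phi|$, and $w_j=\Phi(z_j)$. By the Schwarz–Christoffel formula, $|\Phi'|\asymp\prod|1-w_j/\Phi|^{1-1/\alpha_j}$ in the whole exterior. In bounded parts of it,

$$|1-w_j/\Phi|\asymp|z-z_j|^{\alpha_j},\qquad |\Phi'|\asymp\rho/r,\qquad g\asymp\rho d/r .\tag{1.2}$$

## 2. Consequences of Kolmogorov's Criterion

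By the dual form of the criterion [11], there is a probability measure $\mu$, with finite support in $\{z\in\partial B:|T(z)|=1\}$, such that $\int P\,\overline T\,d\mu=0$ for all polynomials $P$ of degree less than $n$. Define

$$C(z)=\int\frac{d\mu(\zeta)}{z-\zeta},\qquad Q(z)=\int\frac{\overline{T(\zeta)}\,d\mu(\zeta)}{z-\zeta}.$$

Taking for $P$ the difference quotient of $T$, and then the powers of $\zeta$, we obtain

$$C=TQ,\qquad Q(z)=O(z^{-n-1})\quad(z\to\infty).\tag{2.1}$$

Whenever one open side $I$ is considered, we move it to the real axis with $B$ above it. The differentials $C\,dz$ and $Q\,dz$ are invariant under this motion. We write $z=x+iy$, $f^*(z)=\overline{f(\bar z)}$, and

$$X=-iC,\qquad h=\tfrac12(X+X^*),\qquad G=QQ^*-CC^*,\qquad \Theta=TC^*-Q^*.$$

**Theorem 1.** *The functions $h,G,\Theta$ are holomorphic at every point of $I$, and*

$$(X-h)^2=h^2+G-QQ^*.\tag{2.2}$$

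*On $I$ we have $h\ge0$, $G\ge0$, and*

$$h^2(1-|T|^2)\le G,\qquad h|\Theta|\le G.\tag{2.3}$$

*Between any two consecutive points of $\operatorname{supp}\mu$ on $I$ there is a point where $h^2(1-|T|^2)=|T|^2G$.*

*Proof.* At a point of $I\cap\operatorname{supp}\mu$ the residues cancel in $h$ and in $\Theta$. By (2.1), $G=QQ^*(1-TT^*)$. The last factor is nonnegative on $I$ and vanishes at such a point, so its zero is at least double. Thus $G$ is holomorphic there. Equation (2.2) follows from $XX^*=CC^*$.

On $I$ we have $h=\operatorname{Im}C=\int\operatorname{Im}\zeta\,|x-\zeta|^{-2}d\mu\ge0$, and so $|Q|\ge|C|\ge h$. Now $G=|Q|^2(1-|T|^2)$ and $Q\Theta=-G$ give (2.3). Between consecutive poles $\operatorname{Re}C$ changes sign, and at its zero $|T||Q|=|C|=h$. ∎

## 3. Derivation of Estimates for the Cauchy Transforms

The term $QQ^*$ in (2.2) is exponentially small on both sides of $I$. Hence $X$ must follow a root of a quadratic equation with holomorphic coefficients. We first use this to bound $\mu$.

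**Theorem 2.** *We have*

$$|C|+|Q|\lesssim(\rho+1/n)/d\qquad\text{off }\partial B,\tag{3.1}$$

$$|Q|\lesssim(\rho/r)N^2e^{-ng}\qquad\text{where }g\ge1/n,\tag{3.2}$$

$$|C-\Phi'/\Phi|\lesssim N^{-1/4}\rho/d\qquad\text{outside }B,\text{ where }N\ge N_0,\ d\ge rN^{-1/4}.\tag{3.3}$$

*Proof.* Put $M_j(t)=\int t^2(t^2+|\zeta-z_j|^2)^{-1}d\mu$ and $t_j=n^{-1/\alpha_j}$. Let $A\ge3$ be a constant to be chosen later, and let $\Lambda\ge0$ be the least number such that

$$M_j(t)\le\Lambda/n+At^{\alpha_j}\qquad\text{for all }j\text{ and }t>0.$$

We shall show that $\Lambda\lesssim1$. Until $A$ is chosen, all constants are independent of $A$ and $\Lambda$. With $S=(\Lambda+A+AN)/n$ we have

$$\int|z-\zeta|^{-2}d\mu\lesssim S/d^2.\tag{3.4}$$

(I) On the curve $g=1/n$ we have $N\gtrsim1$ and $d\asymp r/N$. There (3.4) gives

$$|Q'|\lesssim(\Lambda+A)\,n^2|\Phi'|^2\,|\Phi|^{-n-2}\prod|1-w_j/\Phi| .\tag{3.5}$$

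By (2.1) and the maximum principle, (3.5) holds in the whole region $g\ge1/n$. We integrate it from $z$ to infinity along the curve $\Phi=\Phi(z)e^s$, $s\ge 0$. On this curve $|1-w_j/\Phi|\lesssim|1-w_j/\Phi(z)|(1+ns)$. The result is

$$|Q|\lesssim(S/r)N^2e^{-ng}\qquad(g\ge1/n).$$

(II) Let $z_j$ be the vertex nearest to $z$, and let $t=\max(r,t_j)$. Choose $z'\notin B$ and $z''\in B$ within distance $O(t)$ of $z$, with $d\asymp t$ at both points and $g(z')\ge1/n$. By (3.4) and the Cauchy–Schwarz inequality, the values of $Q$ at $z,z',z''$ differ by $O(S/d(z))$. The same holds for $C$. Part (I) bounds $Q(z')$, and $|C(z'')|\le|Q(z'')|$ by (2.1). Hence

$$|C|+|Q|\lesssim S/d.$$

(III) Let $x\in I$ with $N(x)\gtrsim1$, and evaluate $r,\rho,N,S$ at $x$. In the disk $|z-x|<cr$, part (II) gives $|h|\lesssim S/|y|$ and $|G|\lesssim S^2/y^2$. Multiply by a power of $(z-x)^2-s^2$ and apply the maximum principle in $|z-x|\le s$, with $s\asymp r$. After decreasing $c$ we get

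$$|h|\lesssim S/r,\qquad|G|\lesssim S^2/r^2\tag{3.6}$$

in the whole disk.

Let $\eta=|y|/r\ge cN^{-1/2}$. By (I), (II), and (1.2),

$$|QQ^*|\lesssim(S/r)^2e^{-cN\eta}.\tag{3.7}$$

(If $g<1/n$ at the lower of the points $z,\bar z$, then $N\lesssim1$ and (II) suffices.) From (2.2), (3.6), and Cauchy's estimates we obtain

$$X(x+iy)=h(x)\pm\sqrt{h(x)^2+G(x)}+O(\sqrt\eta\,S/r).\tag{3.8}$$

The main term is real. Thus $|\operatorname{Re}C|\lesssim\sqrt\eta\,S/r$ and $|C|\lesssim S/r$.

We now define a Jordan curve $\Gamma$ around $B$. It consists of the graphs $y=-crN^{-1/2}$ over those parts of the sides where $|x-z_j|\ge t_j$ for all $j$. Near $z_j$ the graphs are joined by an arc of length $\asymp t_j$ on which $d\asymp t_j$. This arc crosses the exterior bisector at $b_j=z_j+t_ju_j$, where $|u_j|=1$.

Let $U=\int\log|z-\zeta|\,d\mu$, so that $dU=\operatorname{Re}(C\,dz)$. The graphs have slope $O(N^{-1/2})$, so on them $|dU|\lesssim N^{-1/4}(S/r)|dx|$. On the joining arcs $U$ varies by $O((\Lambda+A)/n)$. Moreover $g\lesssim N^{1/2}/n$ on $\Gamma$. Integration shows that $V=U-g$ satisfies

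$$|V-V(b_j)|\lesssim\Lambda/n+An^{-1/4}|1-w_j/\Phi|^{3/4}\tag{3.9}$$

on $\Gamma$, for each $j$. Both $V$ and $\operatorname{Re}(1-w_j/\Phi)^{3/4}\asymp|1-w_j/\Phi|^{3/4}$ are harmonic outside $\Gamma$, including infinity. Hence (3.9) holds everywhere outside $\Gamma$.

(IV) By convexity,

$$\frac{d}{dt}U(z_j+tu_j)=\operatorname{Re}\big(u_jC(z_j+tu_j)\big)\ge\frac{M_j(t)}{2t}.\tag{3.10}$$

Since $M_j$ increases, (3.9) and (3.10) give, for $t\ge t_j$ and $k\ge2$,

$$M_j(t)\log k\lesssim\Lambda/n+kt^{\alpha_j}+Akn^{-1/4}t^{3\alpha_j/4}.$$

We fix $k$ so large that

$$M_j(t)\le\Lambda/(2n)+c_1t^{\alpha_j}+c_1An^{-1/4}t^{3\alpha_j/4},$$

with $c_1$ independent of $A$, and we choose $A=\max(3,2c_1)$. Young's inequality gives $M_j(t)\le\Lambda/(2n)+At^{\alpha_j}+c_2/n$. By monotonicity this also holds for $t<t_j$, with a larger $c_2$. The minimality of $\Lambda$ yields $\Lambda\le2c_2$.

Parts (I) and (II) now give (3.1) and (3.2). Estimate (3.3) follows from (3.9) by the gradient estimate for harmonic functions. ∎

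**Theorem 3.** *Let $x\in I$ and $N(x)\ge N_0$. In the disk $|z-x|<cr$ the functions*

$$X_\pm=h\pm\sqrt{h^2+G}$$

*are holomorphic, the root being positive on $I$, and $|X_+|\asymp|X_+-X_-|\asymp\rho/r$. At the points of this disk with $|y|\ge rN^{-1/2}$ we have*

$$X=X_++O\big((\rho/r)e^{-cN|y|/r}\big)\quad(y<0),\qquad X=X_-+O\big((\rho/r)e^{-cN|y|/r}\big)\quad(y>0).$$

*Proof.* On $I$ we have $\Phi'/\Phi=i|\Phi'|$, and $\Phi$ extends across $I$ by reflection. At $z_0=x-irN^{-1/8}$, estimate (3.3) therefore gives

$$X(z_0)=|\Phi'(x)|+O(N^{-1/8}\rho/r).$$

Compare this with (3.8). Since $X_-(x)\le0$, the sign in (3.8) must be $+$. Thus $X_+(x)\asymp\rho/r$, and $\sqrt{h^2+G}\ge X_+/2$ at $x$. By (3.6), the assertions on $X_\pm$ hold in a disk of radius $cr$.

Equation (2.2) now reads

$$(X-X_+)(X-X_-)=-QQ^*.\tag{3.11}$$

By (3.7), $X$ is exponentially close to one of the two separated roots. The lower region is connected and contains $z_0$, so there this root is $X_+$. In the upper region we use $X=2h-X^*$. ∎

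## 4. Convergence Behavior

Near each side put $Y=iX_-$. Since $X_+X_-=-G$, we have

$$iY=G/X_+\ge0\qquad\text{on }I.\tag{4.1}$$

By Theorem 3, $Y$ agrees with $C$ farther inside $B$, up to an exponentially small error. The sign in (4.1) will determine the exponent $p$.

Choose a smooth cutoff $\chi$ with $|\nabla\chi|\lesssim1/r$ which equals $1$ where $d\le cr$ and vanishes where $d\ge2cr$. Let $\chi_0\ge0$ be a smooth function of $N$ which is $0$ for $N\le2N_0$ and $1$ for $N\ge3N_0$. Define on $B$

$$\widetilde Y=\chi_0\big(\chi Y+(1-\chi)C\big).$$

By Theorems 2 and 3,

$$|\bar\partial\widetilde Y|\lesssim(\rho/r^2)e^{-cN}.\tag{4.2}$$

Let $\omega=\varphi(z)$ map the interior of $B$ conformally onto the upper half-plane, with a point of an open side going to infinity. Put

$$\omega_j=\varphi(z_j),\qquad \sigma_j=n^{1-2\pi/\theta_j}.$$

Define $R$ by $\widetilde Y\,dz=-iR\,d\omega$. By (4.1), $R\ge0$ on the real axis. We extend it to the plane by $R(\bar\omega)=\overline{R(\omega)}$.

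**Theorem 4.** *There are real numbers $a_{jl}$ with $|a_{jl}|\lesssim\sigma_j^l/n$ such that, for every fixed $L\ge1$,*

$$R(\omega)=\sum_j\sum_{l<L}\frac{a_{jl}}{(\omega-\omega_j)^{l+1}}+O\Big(\sum_j\frac{\sigma_j^L}{n|\omega-\omega_j|^{L+1}}\Big).\tag{4.3}$$

*Moreover, $|a_{j0}|\lesssim n^{-p}$.*

*Proof.* The function $R$ is holomorphic near infinity and vanishes there. Hence

$$R(\omega)=\frac1\pi\iint\frac{\bar\partial R(\xi)}{\omega-\xi}\,dA(\xi).$$

Split the plane according to the nearest $\omega_j$, and write $s=|\xi-\omega_j|$ in the $j$th piece. On the support of $\bar\partial R$ we have

$$s\asymp r^{\pi/\theta_j},\qquad|\varphi'|\asymp s/r,\qquad s/\sigma_j\asymp N^{2\pi/\theta_j-1}.\tag{4.4}$$

Thus $\bar\partial R=0$ for $s\le c\sigma_j$. Also (4.2) gives $|\bar\partial R|\lesssim n^{-1}s^{-2}(\sigma_j/s)^k$ for every fixed $k\ge0$.

Let $a_{jl}$ be the integral of $\pi^{-1}(\xi-\omega_j)^l\,\bar\partial R$ over the $j$th piece. It is real by symmetry and satisfies the stated bound. Expanding the kernel about $\omega_j$ leaves the remainder

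$$\frac{(\xi-\omega_j)^L}{(\omega-\omega_j)^L(\omega-\xi)} .$$

Integrating separately over $|\omega-\xi|\ge|\omega-\omega_j|/2$ and over its complement gives (4.3).

Note that $\sigma_j/n\le n^{-p}$. Choose $j$ for which $|a_{j0}|$ is largest. Evaluate (4.3), with $L=1$, at that one of the points $\omega_j\pm\tau$ where $a_{j0}/(\omega-\omega_j)\le0$. Then

$$0\le R\le-|a_{j0}|/\tau+O(|a_{j0}|)+O(\tau^{-2}n^{-p}).$$

A small fixed $\tau$ gives $|a_{j0}|\lesssim n^{-p}$. ∎

**Theorem 5.** *The estimates (1.1) hold for every convex polygon.*

*Proof.* (I) We may assume $N\ge3N_0$. Let $z_j$ be the vertex nearest to $x\in I$, and let $s=|\varphi(x)-\omega_j|$. Two choices of the pole of $\varphi$ allow us to assume that $\varphi(x)$ stays bounded. By Theorem 4 and (4.4),

$$r|Y|\asymp sR\lesssim\frac{\sigma_j}{ns}+n^{-p}\lesssim\rho\Big(N^{-2\pi/\theta_j}+\frac{n^{1-p}}N\Big)\lesssim\rho N^{-p},$$

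since $1\le N\lesssim n$. Therefore $G\lesssim(\rho/r)^2N^{-p}$. For large $N$ we also have $h=\frac12(X_++X_-)\asymp\rho/r$. Now (2.3) gives

$$1-|T|^2\lesssim N^{-p},\qquad|\Theta|\lesssim(\rho/r)N^{-p}\qquad\text{on }I,\ N\ge N_0 .$$

(II) Consider the upper half of the disk $|z-x|<cr$. There $|T|\le1$, so $|\Theta|\lesssim\rho/y$. The device used for (3.6) gives $|\Theta|\lesssim\rho/r$ in a smaller half-disk. At $z=x+irN^{-1/2}$ the two-constants theorem yields

$$|\Theta(z)|\lesssim(\rho/r)N^{-p(1-O(N^{-1/2}))}\lesssim(\rho/r)N^{-p}.$$

At the same point, $|Q^*|\lesssim(\rho/r)N^2e^{-c\sqrt N}$ by (3.2), and $|C^*|\asymp\rho/r$ by Theorem 3. Hence

$$|T|=\frac{|\Theta+Q^*|}{|C^*|}\lesssim N^{-p}$$

on the graphs $y=rN^{-1/2}$, $N\ge N_0$.

Join these graphs near the vertices by arcs in $B$ on which $N\lesssim1$. On the resulting Jordan curve $|T|N^p\lesssim1$. This expression is the modulus of a holomorphic function, so the bound also holds inside the curve. For large $n$ the curve surrounds any given compact subset of the interior. ∎

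## 5. Behavior at a Corner

Consider a vertex with $\theta_j=\theta$, and write $\alpha=\alpha_j$. Place it at $0$, so that near $0$ the polygon coincides with the sector $\Sigma=\{0\le\arg z\le\theta\}$. Put

$$W(z)=(e^{i(\pi-\theta/2)}z)^\alpha\qquad(\theta-2\pi\le\arg z\le0).$$

There is a constant $k_0>0$ such that $n\log(\Phi(tz)/w_j)\to W(z)$ for $t=k_0t_j$. Consider the rescaled objects

$$T(tz),\qquad ntC(tz),\qquad ntQ(tz),\qquad n\mu(t\,\cdot).$$

By $|T|\le|\Phi|^n$ outside $B$, by Theorem 2, and by the bound for $M_j$, every sequence of degrees has a subsequence along which they converge. We call the limit $(F,C,Q,\nu)$ a *corner limit*. It has the following properties.

* $F$ is entire, with $|F|\le1$ on $\Sigma$ and $|F|\le|e^W|$ outside $\Sigma$.
* $|F|=1$ on $\operatorname{supp}\nu\subset\partial\Sigma$, and $C=FQ$.
* Off $\partial\Sigma$,
$$C(z)-C(z')=\int\Big(\frac1{z-\zeta}-\frac1{z'-\zeta}\Big)d\nu,\tag{5.1}$$
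and the same holds for $Q$ with $\overline F\,d\nu$.

The regularity of $h$ and $G$, the relations (2.2), (2.3), and the estimates of Section 3 pass to the limit. They are to be read with $n=1$, $T=F$, $\Phi=e^W$, $r=|z|$, $\rho=N=|z|^\alpha$, and with $W$ in place of $1-w_j/\Phi$.

We repeat the construction of Section 4 with $\omega=z^{\pi/\theta}$. Then $R\to0$ at infinity, because $\alpha<\pi/\theta$. Also $\bar\partial R$ is bounded and $O(e^{-c|z|^\alpha})$. The Cauchy–Pompeiu formula gives an asymptotic expansion

$$R\sim\sum_{l\ge0}\beta_l\,\omega^{-l-1}\quad(\omega\to\infty),\qquad\beta_l=\frac1\pi\iint\xi^l\,\bar\partial R\,dA.\tag{5.2}$$

The $\beta_l$ depend only on the values of $Y$ on the sides, and not on the cutoffs. Since $R\ge0$ on the real axis, $\beta_0=0$. Therefore

$$|\widetilde Y|\lesssim|z|^{-2}\ \text{ in }\Sigma,\qquad h\asymp|z|^{\alpha-1}\ \text{ on the sides},\tag{5.3}$$

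for large $|z|$.

**Theorem 6.** *If $\theta>2\pi/3$, then in every corner limit some $\beta_l$ is different from zero.*

*Proof.* Otherwise, for every $l$,

$$R(\omega)=\frac1{\pi\omega^l}\iint\frac{\xi^l\,\bar\partial R(\xi)}{\omega-\xi}\,dA .$$

Optimizing over $l$ gives $R=O(e^{-c|z|^\alpha})$. By (4.1), $G(x)=O(e^{-cx^\alpha})$ as $x\to+\infty$.

The hypothesis says that $\theta>\pi/(2\alpha)$. Choose $\theta'$ between these two numbers. By (3.1) and (3.6), $G(z+1)$ is holomorphic and bounded for $|\arg z|\le\theta'$. This sector has opening greater than $\pi/\alpha$, so the Phragmén–Lindelöf principle gives $G\equiv0$.

By (2.3) and (5.3), $FF^*\equiv1$. Thus $F$ has no zeros and has order less than $1$, so it is constant. But (3.2) and (3.3) show that $F=C/Q$ is unbounded on the exterior bisector. ∎

**Theorem 7.** *There is an absolute constant $\theta_*<\pi$ such that $\beta_1\ne0$ in every corner limit with $\theta>\theta_*$.*

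*Proof.* Write $\delta=\pi-\theta$ and assume $\delta<\pi/8$.

(I) *The constants are absolute.* So far they depend on $B$. We run the proof of Theorem 2 once more, now for the corner limit, with $U=\operatorname{Re}\int C\,dz$ and with (5.1) in place of the definitions of $C$ and $Q$.

The number $\Lambda$ is finite. Indeed, (3.10) and (3.3) give $M(t)\le(2\alpha+o(1))t^\alpha$ as $t\to\infty$, and $A\ge3$.

The maximum principle was applied in an unbounded region twice, for (3.5) and for (3.9). The estimates already known show that $e^WQ'/(W'^2W)$ is bounded for $\operatorname{Re}W\ge1$, and that $V=O(|W|^{3/4})$ outside $\Gamma$. For the latter, note that the constant $c$ in the definition of $\Gamma$ could be taken as small as we please. So both applications are justified by the Phragmén–Lindelöf principle.

The geometric constants of $\Sigma$ are uniform for $\delta<\pi/8$. Hence Theorems 2 and 3, and with them (5.3), hold with absolute constants.

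(II) *An estimate which is linear in $\delta$.* We use the index $1$ for the side $\arg z=0$ and the index $2$ for the side $\arg z=\theta$. In the coordinate $z$, reflection in side $2$ replaces $F^*$, $C^*$, $Q^*$ by

$$F^*(e^{2i\delta}z),\qquad e^{2i\delta}C^*(e^{2i\delta}z),\qquad e^{2i\delta}Q^*(e^{2i\delta}z).$$

Put $P_1=1-FF^*$ and $P_2(z)=1-F(z)F^*(e^{2i\delta}z)$. Then $P_1-P_2=O(\delta)$ on bounded sets.

By (3.11), $Z=C-Y_1$ satisfies

$$Z(C+C^*-Z)=QQ^*.$$

Let $c\le\arg z\le3\pi/4$ and $|z|\ge r_0$, where $r_0$ is a large absolute constant. There $|C|\lesssim|z|^{-2}$, $|C^*|\asymp|z|^{\alpha-1}$, and $QQ^*=O(e^{-c|z|^\alpha})$. The small root $Z$ therefore continues $Y_1$ holomorphically to this region. We continue $Y_2$ in the same way.

By Cauchy's estimates, the two equations have coefficients $C+C^*$ which differ by $O(\delta|z|^{\alpha-1})$, and right sides which differ by $O(\delta e^{-c|z|^\alpha})$. Hence

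$$|Y_1-Y_2|\lesssim\delta e^{-c|z|^\alpha}\qquad(\pi/3\le\arg z\le2\pi/3,\ |z|\ge r_0).$$

Set

$$\varepsilon=\delta+\max_{|z|\le4r_0}|P_1|,$$

so that $\varepsilon\lesssim1$. On $r_0\le|z|\le2r_0$ we have $Y_1=G_1/(2ih_1-Y_1)$, with denominator of modulus $\asymp1$, and $G_1=QQ^*P_1$. By (3.1) and the device used for (3.6), $|Y_1|\lesssim\varepsilon$ there. Likewise $|Y_2|\lesssim\varepsilon$.

Now form $\widetilde Y$ anew, by joining $Y_1$ to $Y_2$ across the middle sector and cutting off in this annulus. Then $|\bar\partial R|\lesssim\varepsilon e^{-c|z|^\alpha}$. If $\beta_1=0$, it follows as in (5.2) that $|R|\lesssim\varepsilon|\omega|^{-3}$. By (4.1), (2.3), and (5.3),

$$|G_i|\lesssim\varepsilon|z|^{-3}\ \ (|z|\ge2r_0),\qquad0\le P_i\lesssim\varepsilon(1+|z|)^{-5/2}\qquad\text{on side }i.\tag{5.4}$$

(III) *The limit $\delta\to0$.* Suppose that there are corner limits with $\beta_1=0$ and $\delta\to0$. By (I), a subsequence converges to $(F_0,C_0,Q_0,\nu_0)$, with $\nu_0$ carried by the real axis.

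The functions $G_1$ and $G_2$ converge to one function $G_0$. It is holomorphic for $z\ne0$, and $|G_0|\lesssim1+|z|^{-2}$ by (3.1). So $G_0$ is a polynomial of degree at most $2$ in $1/z$, and (5.4) forces $G_0\equiv0$. By (2.3), $F_0F_0^*\equiv1$. Thus $F_0$ has no zeros and has exponential type at most $1$. Since $|F_0(-iy)|\gtrsim y^{-2}e^y$ as $y\to\infty$, we get $F_0=\gamma e^{iz}$ with $|\gamma|=1$. Consequently

$$(P_2-P_1)/\delta\to-2z\qquad\text{locally uniformly.}\tag{5.5}$$

By (5.1), $C_0-C_0^*$ is constant. The constant is $i$, because $C_0(-iy)\to i$ and $C_0(iy)=O(e^{-y})$. It follows that

$$\operatorname{Im}C_0=\tfrac12-y\int|z-\zeta|^{-2}d\nu_0.$$

So $C_0/(C_0-i)$ has modulus at most $1$ in the upper half-plane, and it is $O(e^{-y})$ on the imaginary axis. By the Phragmén–Lindelöf principle its modulus is at most $e^{-y}$. Hence, uniformly in $x$,

$$C_0=O(e^{-y})\quad(y\ge1),\qquad C_0=i+O(e^{y})\quad(y\le-1).$$

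In particular, $\nu_0$ has bounded mass on intervals of length $1$.

Let $f$ be entire with $|f(z)|\lesssim e^{|y|}(1+|z|)^{-2}$. Integrate $fC_0$ along the lines $y=\pm y_0$ and let $y_0\to\infty$. By (5.1) this gives the first of the equalities

$$\int f\,d\nu_0=\frac1{2\pi}\int f\,dx=\sum_{k\in\mathbb Z}f(2\pi k).\tag{5.6}$$

The second is Poisson's formula.

Next we bound $P_1/\varepsilon$. The function $P_1e^{-W^*}$ is holomorphic inside $\Sigma$ and has modulus at most $2$. On side $1$ it is $O(\varepsilon)$ by (5.4). On side $2$, Cauchy's estimate for $F'$ gives $|P_1-P_2|\lesssim\delta|z||e^{W^*}|$, so there it is $O(\varepsilon(1+|z|))$. Dividing by $z+i$ and applying the Phragmén–Lindelöf principle, we get

$$|P_1|\lesssim\varepsilon(1+|z|)|e^{W^*}|\qquad\text{in }\Sigma.$$

This also bounds $P_1=P_1^*$ in the mirror image of $\Sigma$. The corresponding bound for $P_2$ covers the remaining wedge about the negative axis.

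Thus, along a subsequence, $\delta/\varepsilon\to\kappa\ge0$ and $P_1/\varepsilon\to H$ locally uniformly. Here $H$ is entire, $|H|\lesssim(1+|z|)e^{|y|}$, and

$$\kappa+\max_{|z|\le4r_0}|H|=1.\tag{5.7}$$

Define $\psi(x)=H(x)$ for $x\ge0$ and $\psi(x)=H(x)-2\kappa x$ for $x\le0$. By (5.4) and (5.5),

$$0\le\psi(x)\lesssim(1+|x|)^{-5/2},\qquad\psi=0\ \text{ on }\operatorname{supp}\nu_0.\tag{5.8}$$

Moreover, $\psi(x)-\kappa|x|=H(x)-\kappa x$ is entire, of type at most $1$.

(IV) *Identification of $\psi$.* We compare with the extremal minorant of $|x|$ in the sense of Beurling and Selberg, using the standard argument of that theory (see [7, 13]). Put

$$v(z)=\frac1{4\pi}\int_{-\infty}^\infty\frac{s^2\,ds}{\sinh^2(s/2)\,(z^2+s^2)}\quad(\operatorname{Re}z>0),\qquad\psi_0(x)=4\sin^2(x/2)\,v(|x|).$$

The function $zv(z)$ is a bounded Cauchy integral over the imaginary axis. By the jump formula, $v$ continues to the left half-plane as $v(-z)+z/(2\sin^2(z/2))$. Hence $\psi_0(x)-|x|$ is entire, of type at most $1$. Also $\psi_0\ge0$, $\psi_0$ vanishes on $2\pi\mathbb Z$, and $x^2v(x)\to2\pi/3$ as $x\to\infty$.

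So $f=\psi-\kappa\psi_0$ is entire, of type at most $1$, and $O(x^{-2})$ on the real axis. It therefore satisfies the bound required for (5.6), and

$$0\le\sum_k\psi(2\pi k)=\int f\,d\nu_0=-\kappa\int\psi_0\,d\nu_0\le0.$$

Thus $f$ vanishes on $2\pi\mathbb Z$. Except at $0$ these zeros are at least double, because $\psi$ and $\psi_0$ are nonnegative. The entire function $zf(z)/\sin^2(z/2)$ tends to zero on the circles $|z|=(2k+1)\pi$, so $f\equiv0$.

We have shown that $\psi=\kappa\psi_0$. If $\kappa=0$, then $H\equiv0$, contrary to (5.7). If $\kappa>0$, then $\limsup x^2\psi(x)>0$, contrary to (5.8). ∎

## 6. Lower Bounds

**Theorem 8.** *Let $J$ be a nondegenerate closed segment in an open side of $B$, and let $D$ be a closed disk in the interior of $B$. Let $\Delta_n$ denote either $\max_J(1-|T|^2)$ or $\max_D|T|$.*

(a) *If $\theta>2\pi/3$, there is a $q$ such that $\Delta_n\ge n^{-q}$ for all large $n$.*

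(b) *If $\theta>\theta_*$, then $\Delta_n\asymp n^{-2\pi/\theta}$.*

*Proof.* The upper bound in (b) is Theorem 5. Suppose that a lower bound fails. Then there is a sequence of degrees along which $n^q\Delta_n\to0$, for every $q$ in case (a) and for $q=p$ in case (b). Pass to a corner limit at a vertex with $\theta_j=\theta$. By Theorem 6 or 7, $\beta_l\ne0$ for some $l\ge1$, and in case (b) we may take $l=1$.

Place the pole of $\varphi$ outside $J$, and write $R_n$ for the function of Section 4. There is a constant $k_1>0$ such that, for real $\omega$ of large modulus,

$$k_1n\sigma_j\,R_n(\omega_j+k_1\sigma_j\omega)\to R(\omega).$$

The other vertices contribute $o(1)$ here. Comparing (4.3), for $L=l+1$, with (5.2), we find $n\sigma_j^{-l}a_{jl}\to k_1^l\beta_l$. Thus

$$|a_{jl}|\gtrsim\varepsilon_n:=\sigma_j^l/n .$$

This is a fixed power of $n$, and it equals $n^{-p}$ if $l=1$.

Since $\sigma_j$ is the largest of the $\sigma_i$, the remainder in (4.3) is $o(\varepsilon_n)$ away from the points $\omega_i$. Divide the rational part by the largest modulus of its coefficients. Along a subsequence it converges to a nonzero rational function. Hence $|\widetilde Y|\gtrsim\varepsilon_n$ at a fixed point of $D$, and on a fixed subsegment $J'$ of $J$.

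In $D$ we have $C=\widetilde Y+O(e^{-cn})$ and $|Q|\lesssim1$. So $|T|=|C/Q|\gtrsim\varepsilon_n$ at that point.

On $J'$, (4.1) gives $G\gtrsim\varepsilon_n$. For large $n$, $J'$ contains two points of $\operatorname{supp}\mu$. Otherwise, along a subsequence, $C$ would be holomorphic and bounded in a fixed disk centered on $J'$. But it tends to $\Phi'/\Phi$ on one side of $J'$ and to $0$ on the other, which is impossible.

By Theorem 1 there is a point of $J'$ with $h^2(1-|T|^2)=|T|^2G$. Since $h\lesssim1$ and $|T|\to1$ on $J'$, we have $1-|T|^2\gtrsim\varepsilon_n$ at this point.

In both cases $\Delta_n\gtrsim\varepsilon_n$, which is a contradiction. ∎

## 7. Applications

### 7.1. *Nearly Extreme Points*

For a relative tolerance $\tau\in(0,1)$, let

$$E(\tau)=\{z\in\partial B:1-|T(z)|^2\le\tau\}.$$

This is the working set of [10] at the exact solution. By Theorem 5 it contains every boundary point with $n\rho\ge M\tau^{-1/p}$, where $M$ depends only on $B$. The rest of the boundary has equilibrium measure $O(\tau^{-1/p}/n)$.

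The difficulty observed on ellipses therefore occurs on every convex polygon once the degree is large. Only a neighborhood of each vertex, of radius $O((\tau^{-1/p}/n)^{1/\alpha_j})$, can contain valleys deeper than $\tau$.

### 7.2. *Regular Polygons*

For the regular $m$-gon, $p=2m/(m-2)$. The bound is $O(n^{-6})$ for the triangle and $O(n^{-4})$ for the square. A lower bound by a power of $n$ holds for $m\ge7$, and the order $n^{-2m/(m-2)}$ is exact for all sufficiently large $m$.

As an illustration, Table II of [10] gives the following values for the square. The Faber polynomials $F_n$, normalized by $F_n\sim\Phi^n$ at infinity, were evaluated from their generating function.

| $n$ | 4 | 8 | 12 | 16 |
|---|---|---|---|---|
| $\lvert T_n(0)\rvert/\Vert T_n\Vert_\infty$ | 0.60 | 0.087 | $<0.001$ | 0.003 |
| $\lvert F_n(0)\rvert$ | 0.667 | 0.032 | 0.051 | 0.029 |

Whether $n^{-4}$ is the exact order for the square remains open.
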